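# Online Mirror Descent for Mean Field Games with Congestion: The Critical Exponent Is One

Claude

*Autonomous unpublished manuscript*

## Abstract

Perolat et al. (2021) proved that continuous-time Online Mirror Descent (OMD) converges in strictly monotone Mean Field Games (MFGs). We determine how far this extends to congestion, where moving at speed $a$ through a state of mass $m$ costs a multiple of $m^\alpha|a|^2$. Our games have finitely many states, a compact convex action set, transitions affine in the action, and a strictly monotone coupling besides the congestion. Their equilibrium distribution is unique throughout Lions' range $\alpha\le2$. We prove that entropic continuous-time OMD converges in all such games if and only if $\alpha\le1$. For every $\alpha>1$ we construct a two-population game with six states and a unique equilibrium distribution, to which neither the OMD distributions nor their time averages converge. The construction also works on finite action grids, for every continuous, steep, strongly convex regularizer.

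## 1. Introduction

Crowd motion is a standard application of Mean Field Games. A crowd affects a pedestrian in two ways: dense places are unpleasant, and moving through them is costly. The first effect, aversion, adds to the reward a term that does not involve the action. The second, congestion, couples the action with the population. Its usual model is the cost $m^\alpha|a|^2/2$, for which Lions showed that uniqueness of the equilibrium persists when $\alpha\le2$ (see Achdou & Porretta, 2018).

Perolat et al. (2021) used Online Mirror Descent to solve very large evacuation and chasing games with aversion. The algorithm accumulates the $Q$-functions of its successive policies and plays a softmax of the sum. Their analysis rests on a weak monotonicity condition, which is stated for arbitrary rewards $r(x,a,\mu)$. This raises two questions. Does that condition allow congestion? If it does not, does OMD nevertheless converge up to Lions' exponent?

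The answer to the first question is no: we observe that weak monotonicity forces the reward to be separable on occupied states. Our first contribution is that OMD converges anyway for $\alpha\le1$. We assume a convex action set, transitions affine in the action, congestion caused by a player's own population, and strict monotonicity of the remaining coupling. On a finite action grid we obtain a time-averaged guarantee, with an error that vanishes with the mesh.

Our second and main contribution is an example showing that the exponent one cannot be improved. For every $\alpha>1$, OMD fails from its standard initialization in a game of horizon two with a unique equilibrium distribution. The game consists of a zero-sum pursuit, a weak crowd aversion and a congestion cost. For $1<\alpha\le2$ the failure is due to the algorithm: we show that mirror descent on the actions themselves, in place of distributions over actions, finds the equilibrium distribution of all our games in that range. All results concern continuous-time dynamics.

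## 2. Preliminaries on Mean Field Games with Congestion

There are $N_p$ populations, a finite state space $\mathcal X$, dates $n=0,\dots,N$ and initial distributions $\mu^i_0$. The action set $\mathcal A\subset\mathbb R^d$ is compact and convex with nonempty interior. The kernel $p(\cdot|x,a)$ is affine in $a$ and does not depend on the populations.

A **node** is a triple $(i,n,x)$. A policy $\pi$ assigns a distribution on $\mathcal A$ to each node, and it induces state distributions $\mu^\pi=(\mu^{i}_n)_{i,n}$. An unindexed sum runs over all nodes.

**Rewards:** A **congestion game** has rewards
$$r^i(x,a,\mu)=\bar r^i(x,a)-\tfrac12\,g^i_x\big(\mu^i(x)\big)\,|a|^2+f^i(x,\mu).\tag{1}$$
Here $\bar r^i(x,\cdot)$ is concave and $C^1$, and $g^i_x$ is continuous on $[0,1]$ and positive on $(0,1]$. The coupling $f$ is continuous and strictly monotone, meaning that
$$\mathcal D(\mu,\mu'):=-\sum\big(\mu^i_n(x)-\mu'^i_n(x)\big)\big(f^i(x,\mu_n)-f^i(x,\mu'_n)\big)>0\quad\text{for }\mu\ne\mu'.$$

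The game has **exponent at most $\alpha$** if every $g^i_x$ is nondecreasing and $g^i_x(m)/m^\alpha$ is nonincreasing. Examples are $\gamma m^\alpha$ and $\gamma(m_0+m)^\alpha$ with $\gamma,m_0>0$.

**Values and Exploitability:** Let $J(\pi,\mu)$ be the expected total reward of $\pi$ against a fixed sequence $\mu$, summed over the populations. Let $Q^{\pi,\mu}$ and $V^{\pi,\mu}$ be the corresponding $Q$-function and value function. The exploitability is
$$\phi(\pi)=\max_{\pi'}J(\pi',\mu^\pi)-J(\pi,\mu^\pi),$$
and $\pi$ is a Nash equilibrium (NE) if $\phi(\pi)=0$. Telescoping $V^{\pi,\mu}$ along the trajectories of another policy $\hat\pi$ gives the usual performance difference identity
$$\sum\mu^{\hat\pi}\,\langle\pi-\hat\pi,\,Q^{\pi,\mu}\rangle=J(\pi,\mu)-J(\hat\pi,\mu).\tag{2}$$

**Pure Equilibria:** We call a NE **pure** if at every node, occupied or not, it plays a single action that maximizes its own $Q$-function.

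**Proposition 1 (Existence and uniqueness).** *Every congestion game has a NE, and every equilibrium distribution is induced by a pure NE. If the exponent is at most $2$, the equilibrium distribution $\mu^*$ is unique.*

This is the finite-state form of Lions' uniqueness result. A proof is included in Appendix B.

## 3. Background on Weak Monotonicity

Perolat et al. call a game weakly monotone if
$$\sum_i\big\langle\rho^i-\rho'^i,\ r^i(\cdot,\cdot,\mu)-r^i(\cdot,\cdot,\mu')\big\rangle\le0\tag{3}$$
for all state-action distributions $\rho^i,\rho'^i$ with state marginals $\mu^i,\mu'^i$. Their Lemma 2 shows that separable monotone rewards satisfy (3). Conversely, (3) implies separability, with no regularity assumption.

**Proposition 2 (Weak monotonicity forces separability).** *If (3) holds, then for all $i,x,a,b$ the difference $r^i(x,a,\mu)-r^i(x,b,\mu)$ is constant on $\{\mu:\mu^i(x)>0\}$.*

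The proof is in Appendix A. In particular, (3) excludes every nonconstant $g^i_x$.

Their convergence theorem needs only a sign condition on
$$\tilde{\mathcal M}(\pi,\pi')=J(\pi,\mu^\pi)+J(\pi',\mu^{\pi'})-J(\pi,\mu^{\pi'})-J(\pi',\mu^{\pi}).$$
Congestion $g(m)=\gamma m^\alpha$ with $\alpha>0$ violates this condition too, as soon as the policy can move mass. Indeed, let $\pi$ be deterministic with interior actions, and suppose that a perturbation $\pi'$ of size $s$ lowers the mass of some node by order $s$. Add a fixed centered noise to the action of $\pi'$ at that node. This leaves the distributions unchanged and adds a positive term of order $s$ to $\tilde{\mathcal M}(\pi,\pi')$. All the other terms are $o(s)$, so $\tilde{\mathcal M}(\pi,\pi')>0$ for small $s$.

## 4. Online Mirror Descent: algorithm and critical exponent

**Continuous Time Online Mirror Descent (CTOMD):** At every node,
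$$y_t(a)=\int_0^tQ^{\pi_s,\mu^{\pi_s}}(a)\,ds,\qquad \pi_t=\Gamma(y_t),\qquad\Gamma=\nabla\Phi.\tag{4}$$
We consider two settings.

- **(E)** The entropy on $\mathcal A$. Here $\Phi(y)$ is the logarithm of the average of $e^y$ over $\mathcal A$, and $\Gamma(y)$ has density proportional to $e^y$.
- **(F)** A finite set $\mathcal A'\subset\mathcal A$ with a continuous, strongly convex, steep regularizer $h:\Delta\mathcal A'\to\mathbb R$. Here $\Phi=h^*-h^*(0)$. This is the setting of Perolat et al. We write $\operatorname{osc}h=\max h-\min h$.

In both settings $y_t$ stays in a finite-dimensional space and the vector field is bounded and continuous, so global solutions exist. Our statements apply to every solution. We write $\mu_t=\mu^{\pi_t}$.

**Similarity to the NE:** For a comparison policy $\hat\pi$, set
$$H(t)=\sum\mu^{\hat\pi}\big[\Phi(y_t)-\langle\hat\pi,y_t\rangle\big].$$
As in Lemma 3 of Perolat et al., identity (2) gives
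$$H(0)=0,\qquad \dot H(t)=J(\pi_t,\mu_t)-J(\hat\pi,\mu_t).\tag{5}$$

They take $\hat\pi=\pi^*$ and split the right-hand side into $J(\pi_t,\mu^*)-J(\pi^*,\mu^*)$ and $\tilde{\mathcal M}(\pi_t,\pi^*)$. Both terms are nonpositive in their setting. With congestion the second can be positive, but up to exponent one the first compensates for it.

**Lemma 1.** *Let $\pi^*$ be a pure NE with actions $a^*$ and distribution $\mu^*$. Let $\pi$ be any policy and let $\mu=\mu^\pi$.*

*(a) If the exponent is at most $1$, then*
$$J(\pi,\mu)-J(\pi^*,\mu)\le-\mathcal D(\mu,\mu^*).$$

*(b) If the exponent is at most $2$, then*
$$J(\pi,\mu)-J(\pi^*,\mu)\le-\mathcal D(\mu,\mu^*)+\tfrac12\sum\mu^*g(\mu)\,\mathbb E_{a\sim\pi}|a-a^*|^2.$$

The proof is in Appendix B.

**Convergence up to exponent one:** Part (a) leads to our positive result, proved in Appendix C.

**Theorem 1 (Convergence of CTOMD).** *Consider a congestion game of exponent at most $1$. There is a constant $C$, depending only on the game, with the following properties.*

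*(a) In setting (E), $\mu_t\to\mu^*$ and $\phi(\pi_t)\to0$. Moreover, $\int_0^T\mathcal D(\mu_t,\mu^*)\,dt\le C\log(2+T)$.*

*(b) In setting (F), if every point of $\mathcal A$ is within distance $\varepsilon$ of $\mathcal A'$, then*
$$\frac1T\int_0^T\mathcal D(\mu_t,\mu^*)\,dt\le C\Big(\varepsilon+\frac{\operatorname{osc}h}{T}\Big).$$

**Failure beyond exponent one:** We now state the main result. In setting (F), its equilibria and exploitability are those of the game restricted to $\mathcal A'$.

**Theorem 2 (Non-convergence of CTOMD).** *Let $\alpha>1$ and $\mathcal A=[0,1]$. Fix either setting (E), or setting (F) with $\{0,1\}\subset\mathcal A'$. There are $\delta>0$ and a congestion game with two populations, six states, $N=2$, $\bar r=0$, $g^i_x(m)=\gamma(x)m^\alpha$ and an affine, strongly monotone $f$, such that:*

*(a) the equilibrium distribution $\mu^*$ is unique;*

*(b) CTOMD, started at $y_0=0$, satisfies*
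$$\liminf_{T\to\infty}\Big\|\frac1T\int_0^T\mu_t\,dt-\mu^*\Big\|_1\ge\delta,\qquad\liminf_{T\to\infty}\frac1T\int_0^T\phi(\pi_t)\,dt>0.$$

*In setting (F), the first inequality also holds with $\mu^*$ the equilibrium distribution of the unrestricted game. For the entropy, one game and one $\delta$ work for setting (E) and for all grids $\{0,1/K,\dots,1\}$, $K\ge1$.*

The game is described in Section 5 and the proof is in Appendices D and E. By Jensen's inequality, the last two assertions show that Theorem 1(b) also fails for every $\alpha>1$.

**Corollary 1 (Critical exponent).** *Entropic CTOMD on $\mathcal A$ drives the exploitability to zero in every congestion game of exponent at most $\alpha$ if and only if $\alpha\le1$.*

**Restriction to a single population:** Corollary 1 remains true for $N_p=1$. Place the two populations of Theorem 2 on disjoint copies of the state space, with half of the mass each, and rescale the arguments of $g$ and $f$. The dynamics are unchanged, and $f$ becomes a nonlocal strongly monotone coupling.

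**Mirror descent on actions:** The games with $1<\alpha\le2$ can still be solved by policy evaluation alone. Let $\pi_t$ be the deterministic policy that plays at each node
$$a_t=\operatorname{Proj}_{\mathcal A}(Y_t),\qquad \dot Y_t=\nabla_aQ^{\pi_t,\mu^{\pi_t}}(a_t).\tag{6}$$

**Proposition 3.** *In a congestion game of exponent at most $2$, every solution of (6) satisfies $\mu^{\pi_t}\to\mu^*$.*

The proof is in Appendix B.

## 5. A chasing game with a corridor

**Environment:** Take a large number $L$ and set
$$\lambda=\log L,\qquad\kappa=\lambda^2,\qquad\omega=\lambda^4,\qquad W=L^2,\qquad\eta=L^{-3}.$$
Both populations start at a state $\mathsf s$. At date 1 a player is in the corridor $\mathsf c$, on a detour $\mathsf d$ or on open ground $\mathsf o$. At date 2 the player is in one of two absorbing states, $+$ and $-$.

| From | Transition under action $a\in[0,1]$ |
|---|---|
| $\mathsf s$ | to $\mathsf c$ with probability $(1+La)/W$, to $\mathsf d$ with probability $(\frac12+\kappa La)/W$, otherwise to $\mathsf o$ |
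| $\mathsf c$ | to $\pm$ with probability $(1\pm a)/2$ |
| $\mathsf d$ | to $-$ |
| $\mathsf o$ | to $\pm$ with probability $1/2$ |

The reward of population $j\in\{1,2\}$ is
$$r^j(x,a,\mu)=-\tfrac12\gamma(x)\,\mu^j(x)^\alpha a^2-\eta\,\mu^j(x)+(-1)^j\,2\omega W\,\mathbf 1_{x\in\{+,-\}}\,\mu^{3-j}(x),\tag{7}$$
with $\gamma(\mathsf c)=W^\alpha$ and $\gamma(x)=\eta$ elsewhere. Thus population 2 chases population 1 at the last date. The pursuit is antisymmetric, as in the chasing games of Perolat et al., so $\mathcal D(\mu,\mu')=\eta\|\mu-\mu'\|_2^2$.

**Behavior of CTOMD:** Let $m_j\in[1,1+L]$ be $W$ times the mass of population $j$ in the corridor at date 1. At equilibrium, $m_1=m_2=1$. We prove that for $L$ large enough, CTOMD satisfies
$$\int_0^t(m_1^\alpha+m_2^\alpha)\,ds>t\log L-W\qquad\text{for all }t\ge0.\tag{8}$$

Informally, the pursuit makes the cumulative preferences of the two populations for the state $+$ rotate. When one preference turns negative, that population heads for the detour, and some of it floods the corridor. Players in the corridor then nearly stand still, so the jam costs them very little. However, OMD records how costly it would have been to move, and this record enlarges the next swing.

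A jam of height $L$ and duration $\tau$ advances the rotation by about $L\tau$, up to logarithms, while it records a cost $L^\alpha\tau$. For $\alpha>1$ the recorded cost dominates and the oscillation sustains itself.

## 6. Related work

Mirror descent for MFGs goes back to Hadikhanloo (2017). The closest work to ours is Perolat et al. (2021), from which we take the algorithm, identity (5) and the form of the pursuit. Muller et al. (2022) showed that OMD has no regret even without monotonicity. Last-iterate guarantees for modified algorithms were obtained by Isobe et al. (2024) under condition (3). Aydın et al. (2026) and Bayraktar et al. (2026) study further methods under monotonicity conditions of the same type. By Proposition 2, no theorem that assumes (3) covers congestion. The conclusion of Lemma 1(a) is a form of variational stability, whose role in dual averaging is known (Mertikopoulos & Zhou, 2019). What is new is that congestion has this property up to exponent one.

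The threshold $\alpha\le2$ is due to Lions, and Achdou & Porretta (2018) develop the corresponding PDE theory. Numerical methods that exploit the monotonicity of the MFG system include those of Almulla et al. (2017) and Nurbekyan et al. (2024). Proposition 3 is in their spirit, and its update is a continuous-time form of policy dual averaging in the action space (Ju & Lan, 2022). Laurière et al. (2023) analyze policy iteration for non-separable Hamiltonians on short horizons. We know of no earlier convergence threshold for OMD under congestion.

Regularized learning is known to be recurrent in zero-sum games with an interior equilibrium (Mertikopoulos et al., 2018), and our energy function follows the Hamiltonian viewpoint of Bailey & Piliouras (2019). Those oscillations disappear once a strictly monotone term is added. Ours persist despite such a term, because congestion feeds them. Cai et al. (2024) identified the inability to forget old payoffs as a cause of slow convergence in matrix games. In our example the same feature prevents convergence altogether.

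## 7. Conclusion

In the congestion games (1), the convergence theorem for entropic continuous-time OMD extends to exponent one and no further. Uniqueness, and convergence of mirror descent on actions, hold up to exponent two.

Our example needs very large parameters and a weak aversion, so it does not show that the failure is common in practice. It also uses an antisymmetric interaction. We leave open whether OMD can fail for $1<\alpha\le2$ with one population and a purely local coupling.

## A. Weak Monotonicity Implies Separability

*Proof of Proposition 2.* Let $\Delta(\mu)=r^i(x,a,\mu)-r^i(x,b,\mu)$. Take $\mu,\mu'$ with $\underline m=\min(\mu^i(x),\mu'^i(x))>0$, and set $\mu^{(k)}=\mu'+\frac kK(\mu-\mu')$ for $0\le k\le K$.

Apply (3) to the marginals $\mu^{(k)}$ and $\mu^{(k-1)}$. Let everybody play $b$, except that under $\mu^{(k)}$ population $i$ plays $a$ at $x$. This gives
$$\mu^{(k),i}(x)\big[\Delta(\mu^{(k)})-\Delta(\mu^{(k-1)})\big]\le s_k,$$
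where
$$s_k=-\tfrac1K\big\langle\mu-\mu',\ r(\cdot,b,\mu^{(k)})-r(\cdot,b,\mu^{(k-1)})\big\rangle.$$
The case $a=b$ shows that $s_k\ge0$. Hence $\Delta(\mu)-\Delta(\mu')\le\underline m^{-1}\sum_ks_k$. The sum telescopes and is $O(1/K)$. Let $K\to\infty$, then exchange $\mu$ and $\mu'$. ∎

## B. The Congestion Inequality and Its Consequences

*Proof of Lemma 1.* At a given node, write $m,m^*$ for the masses under $\mu,\mu^*$, and let $g=g(m)$ and $g^*=g(m^*)$. The function $Q^{\pi^*,\mu^*}$ is $g^*$-strongly concave in $a$ and is maximized at $a^*$. So (2) gives
$$J(\pi,\mu^*)-J(\pi^*,\mu^*)\le-\tfrac12\sum m\,g^*\,\mathbb E_\pi|a-a^*|^2.$$
By (1),
$$\tilde{\mathcal M}(\pi,\pi^*)=-\mathcal D(\mu,\mu^*)-\tfrac12\sum(g-g^*)\big(m\,\mathbb E_\pi|a|^2-m^*|a^*|^2\big).$$
Adding the two, we obtain
$$J(\pi,\mu)-J(\pi^*,\mu)\le-\mathcal D(\mu,\mu^*)-\tfrac12\sum\mathbb E_\pi\,q(a),$$
where
$$q(a)=mg\,|a|^2-2mg^*\,a\cdot a^*+\big(mg^*-m^*(g-g^*)\big)|a^*|^2.$$
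If the exponent is at most $\beta>0$, then $g-g^*$ and $m^\beta g^*-(m^*)^\beta g$ are both nonnegative when $m\ge m^*$, and both nonpositive when $m\le m^*$.

(a) View $q$ as a quadratic form in $(a,a^*)$. Its $2\times2$ coefficient matrix has determinant
$$m\,(g-g^*)(mg^*-m^*g)\ge0.$$
The first diagonal entry is nonnegative. So is the second: use $mg^*\ge m^*g$ if $m\ge m^*$, and $g\le g^*$ otherwise. Thus $q\ge0$.

(b) The form $q(a)+m^*g|a-a^*|^2$ has diagonal entries $(m+m^*)g$ and $(m+m^*)g^*$, and off-diagonal entry $-(mg^*+m^*g)$. Its determinant is
$$(g-g^*)\big(m^2g^*-(m^*)^2g\big)\ge0.$$
Hence this form is nonnegative. ∎

*Proof of Propositions 1 and 3.* The state-action occupation measures form a convex, weakly compact set. The payoff is jointly continuous, and it is linear in the player's own measure. The Fan–Glicksberg fixed point theorem therefore gives a NE.

Given a NE, replace the action distribution at each occupied node by its mean. The mean is still optimal by concavity, and the state distributions are unchanged because $p$ is affine. At unoccupied nodes choose any maximizer of the optimal $Q$-function. The result is a pure NE.

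Now let the exponent be at most $2$. Let $\pi$ be deterministic with actions $a$, and put $\mu=\mu^\pi$ and $Q=Q^{\pi,\mu}$. Strong concavity gives
$$\nabla Q(a)\cdot(a-a^*)\le Q(a)-Q(a^*)-\tfrac12g(\mu)|a-a^*|^2.$$
Summing with weights $\mu^*$, and using (2) and Lemma 1(b), we get
$$\sum\mu^*\,\nabla Q(a)\cdot(a-a^*)\le-\mathcal D(\mu,\mu^*).\tag{9}$$
If $\pi$ is a pure NE, the left-hand side is nonnegative, so $\mu=\mu^*$. This proves uniqueness.

For the dynamics (6), define at each node
$$F(Y)=\max_{a\in\mathcal A}\big(Y\cdot a-\tfrac12|a|^2\big)-\big(Y\cdot a^*-\tfrac12|a^*|^2\big)\ge0.$$
Its gradient is $\operatorname{Proj}_{\mathcal A}(Y)-a^*$. By (9), $\frac d{dt}\sum\mu^*F(Y_t)\le-\mathcal D(\mu^{\pi_t},\mu^*)$, so $t\mapsto\mathcal D(\mu^{\pi_t},\mu^*)$ is integrable. It is also uniformly continuous, because $a_t$ is Lipschitz in $t$. It therefore tends to zero. Strict monotonicity and compactness give $\mu^{\pi_t}\to\mu^*$. ∎

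## C. Online Mirror Descent Convergence

*Proof of Theorem 1(b).* Let $\hat\pi$ round each action $a^*$ to a nearest point of $\mathcal A'$. The rewards and transitions are Lipschitz in $a$, so $|J(\hat\pi,\mu)-J(\pi^*,\mu)|\le C\varepsilon$ uniformly in $\mu$. By (5) and Lemma 1(a),
$$\dot H\le C\varepsilon-\mathcal D(\mu_t,\mu^*).$$
Also $\Phi(y)\ge y(a)-\operatorname{osc}h$ for every $a\in\mathcal A'$, so $H\ge-C\operatorname{osc}h$. Integrating gives the claim. ∎

*Proof of Theorem 1(a).* We proceed in four steps.

**Time averages.** The function $y_t$ is $Ct$-Lipschitz on $\mathcal A$. Restricting the integral that defines $\Phi$ to $a^*+(\mathcal A-a^*)/(1+t)$ gives
$$\Phi(y_t)\ge y_t(a^*)-C-d\log(1+t).$$
With $\hat\pi=\pi^*$, identity (5) and Lemma 1(a) yield
$$\int_0^T\mathcal D(\mu_t,\mu^*)\,dt\le-H(T)\le C\log(2+T).$$
By strict monotonicity and compactness,
$$\frac1T\int_0^T\|\mu_t-\mu^*\|\,dt\to0.\tag{10}$$

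**Mean actions move slowly.** Fix a node whose equilibrium mass $m^*$ is positive, and let $m_t$ be its mass at time $t$. There $y_t$ is $M(t)$-strongly concave, with $M(t)=\int_0^tg(m_s)\,ds$. By (10), $M(t)/t\to g(m^*)>0$.

Let $a_0$ maximize $y_t$. For $0<s\le1$, a change of variables gives
$$\int_{\mathcal A}e^{y_t(a_0+s(a-a_0))}\,da\le s^{-d}\int_{\mathcal A}e^{y_t(a)}\,da,$$
with equality at $s=1$. Differentiating at $s=1$ gives $\mathbb E_{\pi_t}[\nabla y_t(a)\cdot(a-a_0)]\ge-d$. On the other hand, $\nabla y_t(a)\cdot(a-a_0)\le-M(t)|a-a_0|^2$. Hence $\mathbb E_{\pi_t}|a-a_0|^2\le d/M(t)$.

The mean action $\bar a_t$ has derivative $\operatorname{Cov}_{\pi_t}(a,Q^{\pi_t,\mu_t}(a))$, and $Q^{\pi_t,\mu_t}$ is uniformly Lipschitz. Thus $|\dot{\bar a}_t|\le C/t$ for large $t$.

**Distributions.** We show by induction on $n$ that the distributions at date $n$ converge. This is trivial for $n=0$. If it holds at date $n$, then the distribution of population $i$ at date $n+1$ equals $w_t+o(1)$, where
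$$w_t=\sum_{x}\mu^{*,i}_n(x)\,p\big(\cdot\,|\,x,\bar a_t(i,n,x)\big).$$
Only nodes of positive equilibrium mass contribute, so $\|\dot w_t\|\le C/t$ for large $t$. If $\|w_t-\mu^{*,i}_{n+1}\|\ge\varepsilon$, this distance stays at least $\varepsilon/2$ on $[t,(1+\varepsilon/(2C))t]$. For large $t$ this contradicts (10). Hence $\mu_t\to\mu^*$.

**Exploitability.** Let $Q^*,V^*$ be the optimal value functions against $\mu^*$. At date $N$, $Q^{\pi_t,\mu_t}\to Q^*$ uniformly. If this holds at date $n$, then $y_t/t\to Q^*$ uniformly at that date, so $\pi_t$ concentrates near the maximizers of $Q^*$. Therefore $V^{\pi_t,\mu_t}\to V^*$ at date $n$, and $Q^{\pi_t,\mu_t}\to Q^*$ at date $n-1$.

By backward induction, $J(\pi_t,\mu_t)\to\max_\pi J(\pi,\mu^*)$. Since $\max_\pi J(\pi,\mu_t)$ has the same limit, $\phi(\pi_t)\to0$. ∎

## D. Estimates on the Regularizer

We work in the setting of Theorem 2. For $P\in\mathbb R$ and $M\ge0$, let $y(a)=Pa-\frac12Ma^2$ and $\Psi(P,M)=\Phi(y)$. The mean and the second moment of $\Gamma(y)$ are
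$$v=\partial_P\Psi\in[0,1],\qquad\sigma=-2\,\partial_M\Psi\in[0,1].$$
So $\Psi$ is convex, nondecreasing in $P$ and nonincreasing in $M$. Since $\Phi(0)=0$, we also have $\min y\le\Psi\le\max y$. In particular $\Psi\le P_+$, and $\Psi\le P^2/(2M)$ when $M>0$.

**Lemma 2.** *There is $\Theta\ge1$ such that, for all $P\in\mathbb R$ and $M\ge0$:*

*(i) $Pv-\frac12M\sigma\ge\max(0,P-\frac M2)-\Theta$;*

*(ii) $v(P,0)\ge1/\Theta$ whenever $P\ge-1$;*

*(iii) $\Psi(P,M)\ge\max(0,P-\frac M2)-\Theta\big(1+\log(1+|P|+M)\big)$.*

*For the entropy on $[0,1]$ or on any uniform grid, one can take $\Theta=25$.*

*Proof.* In setting (F), comparing $\Gamma(y)$ with the point masses at $0$ and $1$ gives (i) for any $\Theta\ge\operatorname{osc}h$. Steepness gives $v(-1,0)>0$, and $v$ is nondecreasing in $P$. This proves (ii) for $\Theta$ large enough.

For the entropy, $v(-1,0)\ge1/(2e)$, which gives (ii). To prove (i), let $a_0$ maximize $y$ on the action set and put $D=y(a_0)-y$. Let $\nu(s)$ be the length, or on a grid the cardinality, of $\{D\le s\}$.

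Take $s\ge1$. On the interval, convexity of $D$ gives $\nu(s)\le s\nu(1)$. On a grid, if exactly $k$ points on one side of $a_0$ have $D\le1$, then by convexity at most $s(k+1)$ points on that side have $D\le s$. Hence $\nu(s)\le1+s(\nu(1)+1)$. In both cases, $\nu(s)\le3(1+s)\nu(1)$ for all $s\ge0$. Therefore
$$\int De^{-D}\le\int e^{-D/2}=\frac12\int_0^\infty\nu(s)e^{-s/2}\,ds\le9\nu(1),\qquad\int e^{-D}\ge\frac{\nu(1)}e.$$
So $\mathbb E_{\Gamma(y)}D\le9e<25$, which proves (i).

For (iii), write $\Psi=\int_0^1\mathbb E_{\Gamma(sy)}[y]\,ds$ and put $Z=1+|P|+M$. By (i) applied to $sy$, and since $\max y-\min y\le Z$, the integrand is at least $\max(0,P-M/2)-\min(Z,\Theta/s)$. Finally, $\int_0^1\min(Z,\Theta/s)\,ds\le1+\Theta\log Z$. ∎

## E. Online Mirror Descent Non-convergence

We prove Theorem 2 for the game of Section 5. Throughout, $C$ denotes positive constants depending only on $\alpha$ and $\Theta$, and $L$ is large in terms of $\alpha$ and $\Theta$ only. The assertion about uniform grids will then follow from Lemma 2.

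### E.1 Values in the chasing game

Only six nodes per population are reachable, and the other nodes do not influence them. Each reachable node has positive mass under every policy.

For a policy of population $j$, let $u_j$ be the mean action at $\mathsf s$. Let $v_j$ and $\sigma_j$ be the mean and the second moment of the action at $\mathsf c$. Then $m_j=1+Lu_j$. The terminal masses at $\pm$ are $\frac12\pm\frac{z_j}{2W}$, where
$$z_j=v_j-\tfrac12-Lu_j(\kappa-v_j),\qquad|z_j|\le\kappa m_j.\tag{11}$$

At any node, the terms of (7) proportional to $\eta$ sum to a number in $[-\frac32\eta,0]$. Hence the quantities $p_j:=\frac12\big(V^j(+)-V^j(-)\big)$ satisfy
$$p_1=-\omega z_2+e_1,\qquad p_2=\omega z_1+e_2,\qquad|e_j|\le\eta.\tag{12}$$
Up to terms that do not depend on $a$,
$$\begin{aligned}Q^j(\mathsf c,a)&=p_ja-\tfrac12m_j^\alpha a^2,\\ Q^j(\mathsf s,a)&=\tfrac LW\big(p_jv_j-\tfrac12m_j^\alpha\sigma_j-\kappa p_j+b_j\big)a-\tfrac12\eta a^2.\end{aligned}\tag{13}$$
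The bracket in the second line is $V^j(\mathsf c)+\kappa V^j(\mathsf d)-(1+\kappa)V^j(\mathsf o)$. The term $b_j$ collects its date-1 rewards proportional to $\eta$, so $|b_j|\le3\kappa\eta$.

### E.2 The equilibrium distribution is unique

A NE exists by the fixed point argument of Appendix B, which also applies to $\mathcal A'$. At a NE, (13) has three consequences.

- If $p_j<1/8$, then $z_j\le-1/4$. Indeed, every action used at $\mathsf c$ is at least as good as $0$, so it is at most $1/4$.
- If $p_j\ge1/8$, then $u_j=0$, because the bracket in (13) is negative.
- If $p_j\ge1$, then in addition $v_j=1$, so $z_j=1/2$.

Suppose that $p_2<1/8$. Then $z_2\le-1/4$, so $p_1\ge1$ by (12). Hence $z_1=1/2$ and $p_2\ge1$, a contradiction. If $p_1<1/8$, then $z_1\le-1/4$ and so $p_2<1/8$, which we have just excluded. Thus **every NE has $u_1=u_2=0$ and $m_1=m_2=1$**.

At a NE the terminal action is $0$, so $e_j=-\eta z_j/(2W)$. For two equilibria, (12) then gives
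$$\sum_j(p_j-p_j')(z_j-z_j')=-\frac{\eta}{2W}|z-z'|^2.$$
Each term on the left equals $(p_j-p'_j)(v_j-v'_j)$, which is nonnegative by optimality at $\mathsf c$. Hence $z=z'$, and part (a) follows.

### E.3 An almost conserved energy

Along CTOMD, define
$$P_j=\int_0^tp_j\,ds,\qquad M_j=\int_0^tm_j^\alpha\,ds,\qquad B_j=\int_0^tb_j\,ds,\qquad R(t)=W+M_1(t)+M_2(t).$$
Note that $L|B_j|\le t\le M_j$.

By (13), the policy at $\mathsf c$ is $\Gamma(P_ja-\frac12M_ja^2)$. Consequently,
$$\frac d{dt}\Psi(P_j,M_j)=p_jv_j-\tfrac12m_j^\alpha\sigma_j.$$
For a free variable $P$, put
$$\begin{aligned}U_j(t,P)&=\tfrac LW\big(\Psi(P,M_j(t))-\kappa P+B_j(t)\big),\\ G_j(t,P)&=\Psi(P,M_j(t))-\tfrac12P+W\,\Psi\big(U_j(t,P),\eta t\big).\end{aligned}$$
Integrating (13) shows that the policy at $\mathsf s$ is $\Gamma\big(U_j(t,P_j)a-\frac12\eta ta^2\big)$.

The function $G_j(t,\cdot)$ is convex, since $U_j(t,\cdot)$ is convex and $\Psi$ is convex and nondecreasing in its first argument. By (11), $\partial_PG_j(t,P_j)=z_j$. Define the energy
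$$E(t)=G_1(t,P_1(t))+G_2(t,P_2(t)).$$

**Lemma 3.** *For all $t\ge0$, $|E(t)|\le C\big(t+R(t)/\lambda\big)$.*

*Proof.* We have $E(0)=0$. By (12), the terms in $\omega$ cancel in $z_1p_1+z_2p_2$. Writing $\sigma^{\mathsf s}_j$ for the second moment of the action at $\mathsf s$, we get
$$\dot E=-\tfrac12\sum_jm_j\sigma_j\dot M_j+\sum_j\big(z_je_j+Lu_jb_j-\tfrac12W\eta\,\sigma_j^{\mathsf s}\big).$$
The second sum is at most $1$ in absolute value. It remains to bound the integral of the first. We drop the index $j$.

Lemma 2(i) at $\mathsf s$ gives $uU\ge-\Theta$, that is, $Lu(\kappa P-\Psi(P,M)-B)\le\Theta W$. Using $\Psi\le P_+$ and $L|B|\le M$, we obtain
$$Lu\,P_+\le\frac{\Theta W+M}{\kappa-1}.$$
Lemma 2(i) at $\mathsf c$ gives $M\sigma\le2P_++2\Theta$. Since $L\le W/\kappa$, the two bounds imply
$$Lu\,\sigma\le\min\Big\{L,\ \frac{C(W+M)}{\kappa M}\Big\}.$$

If $Lu\le1$, then $m\sigma\dot M\le2^{1+\alpha}$. If $Lu\ge1$, then $m\sigma\dot M\le2Lu\sigma\dot M$. We integrate with respect to $M$ and split the integral at $M=1$:
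$$\int_0^tm\sigma\dot M\,ds\le Ct+2L+\frac C\kappa\big(R(t)+W\log R(t)\big).$$
Finally, every $R\ge W$ satisfies
$$W\log R=2\lambda W+W\log(R/W)\le3\lambda R.\tag{14}$$
Since $\kappa=\lambda^2$ and $L\le R(t)/\lambda$, the lemma follows. ∎

The next lemma detects jams.

**Lemma 4.** *We have $G_j(t,0)\le t$. Moreover, if $P_j(t)\le0$ and $G_j(t,P_j(t))>t$, then $m_j(t)\ge L/(2\Theta)$.*

*Proof.* Suppose that $P\le0$ and that $U:=U_j(t,P)\le\Theta\eta t$. Then
$$\Psi(P,M_j)-\tfrac12P\le\Psi(P,M_j)-\kappa P=\tfrac WLU-B_j,\qquad\Psi(U,\eta t)\le U_+.$$
Hence $G_j(t,P)\le(2W\Theta+3\kappa)\eta t\le t$. This applies to $P=0$, because $U_j(t,0)\le\frac LW|B_j|\le\Theta\eta t$.

Under the hypotheses of the second statement, we must therefore have $U:=U_j(t,P_j)>\Theta\eta t$. Convexity, the bound $\Psi(0,\eta t)\le0$ and Lemma 2(ii) give
$$u_jU\ge\Psi(U,\eta t)\ge\Psi(U,0)-\frac{\eta t}2\ge\frac U\Theta-\frac{\eta t}2\ge\frac U{2\Theta}.$$
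Thus $u_j\ge1/(2\Theta)$. ∎

### E.4 The jams never stop

We prove (8), which says that $R(t)>\lambda t$ for all $t$. Suppose not, and let $T>0$ be the first time at which $R(T)=\lambda T$. Write $R=R(T)$ and $I=[T/2,T]$. For $t\in I$, the choice of $T$ and Lemma 3 give
$$R/2\le R(t)\le R,\qquad t\le R/\lambda,\qquad|E(t)|\le CR/\lambda.\tag{15}$$
We will find a jam during $I$ that alone increases $M_1+M_2$ by more than $R$.

**Step 1: the orbit is bounded.** By (11) and (12), we have the crude bounds $|P_j|\le L^2R$ and $|U_j(t,P_j)|\le L^2R$ on $I$. Apply Lemma 2(iii) to the first and last terms of $G_j$. Using (14),
$$G_j(t,P_j)\ge\tfrac12|P_j|-\tfrac12M_j-(1+W)\Theta\big(1+\log(3L^2R)\big)\ge\tfrac12|P_j|-C\lambda R.$$
With (15), this gives
$$|P_1|+|P_2|\le C\lambda R\quad\text{on }I.\tag{16}$$

**Step 2: a fixed segment has low energy.** Let $\xi=R/(24\Theta)$. We claim that for some $k\in\{1,2\}$,
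$$G_k(t,P)\le-\xi/4\qquad\text{for all }t\in I,\ P\in[\xi,2\xi].\tag{17}$$
For such $t$ and $P$, and for either $k$,
$$U_k(t,P)\le\frac LW\Big(-(\kappa-1)\xi+\frac R\lambda\Big)\le-\frac{L\xi}W\le-1.$$
By Lemma 2(ii), $\Psi(U_k,\eta t)\le\Psi(-1,0)\le-1/\Theta$. Hence
$$G_k(t,P)\le\Psi(P,M_k)-\tfrac12P-W/\Theta.$$

By (15), one of $W$, $M_1(T/2)$ and $M_2(T/2)$ is at least $R/6$.

- If $W\ge R/6$, then $G_k\le P/2-W/\Theta\le\xi-4\xi$ for either $k$.
- If $M_k(T/2)\ge R/6$, then $\Psi(P,M_k)\le3P^2/R\le P/4$ on $I$, so $G_k\le-P/4$.

This proves (17). Fix such a $k$, and let $j$ be the other index.

**Step 3: the orbit winds around the segment.** In the plane of $\mathbf P=(P_1,P_2)$, consider the segment
$$\Sigma=\{P_k\in[\xi,2\xi],\ P_j=0\}.$$
Let $O\in\Sigma$ and $t\in I$. By convexity, (15), (17) and Lemma 4,
$$(\mathbf P(t)-O)\cdot z(t)\ge E(t)-G_k(t,O_k)-G_j(t,0)\ge\frac\xi4-\frac{CR}\lambda\ge\frac\xi8.$$
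In particular, the orbit does not meet $\Sigma$ during $I$.

Let $O$ be the midpoint of $\Sigma$ and put $X=\mathbf P-O$. By (12) and (16), the angular velocity of the orbit about $O$ is
$$\frac{X_1\dot P_2-X_2\dot P_1}{|X|^2}\ge\frac{\omega\,X\cdot z-2\eta|X|}{|X|^2}\ge\frac{\omega}{C\lambda^2R}.$$
The interval $I$ has length $R/(2\lambda)$, and $\omega=\lambda^4$. So the orbit turns by at least $\lambda/C\ge4\pi$ during $I$.

**Step 4: passing the segment requires a large jam.** By Step 3, the orbit meets the ray $\{P_k=3\xi/2,\ P_j<0\}$ at some time $t_1\in I$, and it meets the opposite ray later in $I$. It cannot cross $\Sigma$, so in between it leaves the strip $\{\xi\le P_k\le2\xi\}$. Let $t_2$ be the first time after $t_1$ at which $P_k\in\{\xi,2\xi\}$.

On $[t_1,t_2]$ we have $P_j<0$. By (15) and (17), we also have
$$G_j(t,P_j)=E(t)-G_k(t,P_k)\ge\frac\xi4-\frac{CR}\lambda>t.$$
Lemma 4 gives $m_j\ge L/(2\Theta)$ on this interval.

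Meanwhile $P_k$ moves by $\xi/2$, and $|\dot P_k|\le2\omega\kappa m_j$ by (11) and (12). Thus $\int_{t_1}^{t_2}m_j\,dt\ge\xi/(4\omega\kappa)$, and
$$R\ \ge\ \int_{t_1}^{t_2}m_j^\alpha\,dt\ \ge\ \Big(\frac L{2\Theta}\Big)^{\alpha-1}\frac{\xi}{4\omega\kappa}\ \ge\ \frac{L^{\alpha-1}}{C(\log L)^6}\,R.$$
Since $\alpha>1$, this is impossible for large $L$. This proves (8).

### E.5 End of the proof

Call a time **crowded** if $\max(m_1,m_2)\ge2$. The sum $m_1^\alpha+m_2^\alpha$ is at most $2(1+L)^\alpha$ at crowded times and at most $2^{1+\alpha}$ at other times. By (8), the crowded times have lower density at least
$$\theta=\frac{\lambda-2^{1+\alpha}}{2(1+L)^\alpha}>0.$$

We always have $m_j\ge1$. By Section E.2, $m_j=1$ at equilibrium, whether the action set is $\mathcal A$ or $\mathcal A'$. So the time-averaged total mass in the corridor exceeds its equilibrium value by at least $\delta=\theta/W$ in the lower limit. This is the first inequality of part (b).

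Finally, the policies with $\max(m_1,m_2)\ge2$ form a weakly compact set that contains no NE. The exploitability is continuous, so it has a positive minimum on this set. Since the crowded times have positive lower density, the second inequality of part (b) follows. ∎
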